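# Finite Test Sets for the Column and Row $\mathscr W$-Properties

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sznajder and Gowda showed that $k+1$ real $n\times n$ matrices have the column $\mathscr W$-property exactly when all the associated extended horizontal LCPs are uniquely solvable. Let $n\ge2$ and $m=\lfloor n/2\rfloor$. We show that $\lfloor (k+1)^n/2\rfloor+1$ explicit problems suffice, and that at least $\lceil (k+1)^n/2\rceil$ are needed if the right-hand sides are fixed linear combinations of the columns. The two bounds coincide for even $k$ and differ by one for odd $k$. For the row $\mathscr W$-property and extended vertical LCPs with fixed constant vectors, the least number of problems is $\binom nm k^m$ up to a factor polynomial in $n$ and independent of $k$. As a by-product, we obtain a valid replacement for the finite characterizations of $\mathbf P$-matrices by Murty and Tamir, which are known to fail for $n>3$.

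## 1. INTRODUCTION

A real square matrix $M$ is a $\mathbf P$-matrix when all its principal minors are positive. By a classical theorem [18, 2], this happens if and only if the linear complementarity problem LCP$(M,q)$ has exactly one solution for every $q$. We ask how many problems must really be examined, in this theorem and in its extensions to several matrices.

Throughout, $n\ge2$, $k\ge1$, and
$$\mathscr M=(M_0,M_1,\dots,M_k),\qquad M_l\in R^{n\times n}.\tag{1}$$
We put
$$\Sigma=\{0,\dots,k\}^n,\qquad K=(k+1)^n,\qquad m=\lfloor n/2\rfloor .$$
For $\sigma\in\Sigma$, the *column representative* $C_\sigma$ takes its $j$th column from $M_{\sigma_j}$, and the *row representative* $R_\sigma$ takes its $j$th row from $M_{\sigma_j}$. Following [19], $\mathscr M$ has the *column $\mathscr W$-property* if the numbers $\det C_\sigma$ are all positive or all negative. It has the *column $\mathscr W_0$-property* if they are all nonnegative or all nonpositive, and not all zero. The row properties are defined in the same way from $R_\sigma$.

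Let $\wedge$ denote the componentwise minimum. Given $q\in R^n$ and positive vectors $d_1,\dots,d_{k-1}\in R^n$, the *extended horizontal* LCP asks for $x_0,\dots,x_k$ with
$$M_0x_0=q+\sum_{l=1}^kM_lx_l,\qquad x_0\wedge x_1=0,\qquad (d_l-x_l)\wedge x_{l+1}=0\quad(1\le l<k).\tag{2}$$
Given $\mathbf b=[b_0,\dots,b_k]$, the *extended vertical* LCP asks for $x$ with
$$G_{\mathbf b}(x):=(M_0x+b_0)\wedge\dots\wedge(M_kx+b_k)=0.\tag{3}$$

Building on Kaneko [8], Sznajder and Gowda [19, Theorem 2] proved that the column $\mathscr W$-property is equivalent to the unique solvability of (2) for all $q$ and all $d_l>0$; see also Kuhn and Löwen [11] for $k=1$. Likewise, the row $\mathscr W$-property is equivalent to the unique solvability of (3) for all $\mathbf b$ ([5, Theorem 17], [19, Theorem 3]). Later work on (2) has dealt with the structure of solution sets [21, 22] and with algorithms and error bounds [12].

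For the standard LCP, Murty [15] proposed a finite list of vectors $q$ whose unique solvability would imply the $\mathbf P$-property. It consists of the columns of $\pm I$ and $\pm M$ and the vector $e$ of ones. Tamir [20] and Kostreva [10] proposed shorter lists. However, Mohan and Sridhar [14] showed that the results of Murty and Tamir are incorrect for $n>3$. A routine degree argument does give a valid list with one problem for each representative, but we know of no earlier determination of how many problems are necessary. (Choudhury [1] gives finite LCP tests for total positivity. They use submatrices, and vectors built from minors.)

If the data of a problem could depend on $\mathscr M$ arbitrarily, one well-chosen problem would trivially be enough. We therefore use the following notion, which includes the vectors of Murty and Tamir.

DEFINITION 1.

(a) A *horizontal test* consists of positive vectors $d_1,\dots,d_{k-1}$ and arbitrary vectors $u_0,\dots,u_k$, all independent of $\mathscr M$. We say that $\mathscr M$ *passes* it if (2) with $q=-\sum_lM_lu_l$ has exactly one solution.

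(b) A *vertical test* is a block vector $\mathbf b$ independent of $\mathscr M$. We say that $\mathscr M$ *passes* it if (3) has exactly one solution.

(c) A finite family of horizontal (vertical) tests is a *test set* if every $\mathscr M$ passing all of them has the column (row) $\mathscr W$-property. The least size of such a family is $N_h(n,k)$ (respectively, $N_v(n,k)$).

Our main results are
$$\left\lceil \frac{(k+1)^n}{2}\right\rceil\le N_h(n,k)\le\left\lfloor \frac{(k+1)^n}{2}\right\rfloor+1\tag{4}$$
and
$$\frac12\binom nm k^m\le N_v(n,k)\le 3n^3(\ln n)\binom nm k^m.\tag{5}$$
For even $k$, (4) is an exact formula. For odd $k$ it leaves two consecutive values, and we do not decide between them. If the column $\mathscr W_0$-property is known beforehand, the least number of tests is $\lceil K/2\rceil$ for every $k$.

The row and column properties differ only by transposition. Even so, for fixed $n$ the horizontal problem needs on the order of $k^n$ tests, and the vertical problem on the order of $k^{\lfloor n/2\rfloor}$.

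The upper bounds are proved in Sections 3 and 4, and the lower bounds in Section 5. Section 3 also gives a second horizontal test set. In Section 6 we deduce from it that a characterization of Murty's type holds in every dimension if single columns are replaced by sums of at most $\lfloor n/2\rfloor$ complementary columns.

## 2. PRELIMINARIES

We write $x^+=\max(x,0)$ and $x^-=(-x)^+$, and $e_i$ for the $i$th unit vector. Elements $\sigma$ and $\sigma+e_i$ of $\Sigma$ are called *adjacent*. The resulting graph on $\Sigma$ is connected. In fact it has a Hamiltonian path, obtained inductively by traversing successive layers in opposite directions.

A continuous map $G:R^n\to R^n$ is *proper* if $\|G(x)\|\to\infty$ as $\|x\|\to\infty$. Piecewise affine maps are understood to be continuous with finitely many pieces, and piecewise linear maps are also positively homogeneous. We use the following standard facts about the Brouwer degree; see [13], and [17] for the piecewise affine case. For their earlier use in complementarity theory see [9, 7] and [2, Chapter 6].

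1. A proper map $G$ has an integer degree $\deg G$, which is unchanged when a bounded continuous map is added. If $\deg G\ne0$, then $G$ is onto.

2. If $G$ is proper and $G^{-1}(y)$ is finite, then $\deg G$ is the sum of the indices of $G$ at the points of $G^{-1}(y)$. The index at $x$ depends only on $G(x+h)-G(x)$ for small $h$. It equals $\operatorname{sgn}\det A$ if $G$ is affine near $x$ with nonsingular matrix $A$.

3. A piecewise affine map with nonsingular pieces is proper. So is a piecewise linear map that vanishes only at $0$, and the degree of the latter is its index at $0$.

The next lemma computes the degree of a map that has not itself been tested.

LEMMA 2. *Let $G,H$ be piecewise linear maps with nonsingular pieces that agree on the hyperplane $f=0$, where $f$ is a nonzero linear functional. Let $G'$ equal $G$ on $f\ge0$ and $H$ on $f\le0$. Let $H'$ equal $H$ on $f\ge0$ and $G$ on $f\le0$. Then*
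$$\deg G'+\deg H'=\deg G+\deg H.$$

*Proof.* Take finitely many hyperplanes, including $f=0$, outside of which all four maps are locally linear. Choose $y$ outside the images of these hyperplanes under the four maps. Near any point off the hyperplanes, the pair $G',H'$ is the pair $G,H$ in some order. Hence the two pairs have the same preimages of $y$ with the same indices, and Fact 2 applies. ∎

We call $G'$ and $H'$ the *splices* of $G$ and $H$.

We shall write (2) as one equation, as in [12]. Fix $d_1,\dots,d_{k-1}>0$, and put $s_1=0$ and $s_{l+1}=s_l+d_l$. For $t\in R^n$ let
$$\xi_0(t)=-t^-,\qquad \xi_l(t)=(t-s_l)^+\wedge d_l\quad(1\le l<k),\qquad \xi_k(t)=(t-s_k)^+ .$$
Then $\sum_l\xi_l(t)=t$. The map $t\mapsto(-\xi_0(t),\xi_1(t),\dots,\xi_k(t))$ is a bijection from $R^n$ onto the set of $(x_0,\dots,x_k)$ satisfying the complementarity conditions in (2) [12, Lemma 2.1]. So (2) is equivalent to
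$$F(t):=\sum_{l=0}^kM_l\xi_l(t)=-q.\tag{6}$$

The *breakpoints* $(s_1)_j<\dots<(s_k)_j$ cut the $j$th axis into closed intervals $J_{0j},\dots,J_{kj}$, listed from left to right. On the *cell* $Q_\sigma=\prod_jJ_{\sigma_jj}$ the map $F$ is affine with matrix $C_\sigma$. A *face* is a product whose $j$th factor is a breakpoint or the interior of some $J_{lj}$. For small $h$, the difference $F(t+h)-F(t)$ agrees with a piecewise linear map of $h$. This *local map* depends only on the face containing $t$.

Every point $t$ defines a horizontal test, namely $u_l=\xi_l(t)$. It is passed when $t$ is the only preimage of $F(t)$.

## 3. TEST SETS FOR THE COLUMN $\mathscr W$-PROPERTY

Fix any $d_1,\dots,d_{k-1}>0$. We form two finite sets of points, independently of $\mathscr M$.

For the set $T_1$, choose $\lfloor K/2\rfloor$ disjoint pairs of adjacent elements of $\Sigma$, for instance along a Hamiltonian path. For each pair take a point of the $(n-1)$-dimensional face shared by the two cells. Add an interior point of one cell, which must be the unpaired cell if $K$ is odd. Thus $|T_1|=\lfloor K/2\rfloor+1$.

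For the set $T_2$, take a point from each face of dimension $m$ or $m-1$, and add an interior point of one cell.

THEOREM 3. *With $\mathscr M$ as in* (1), *these statements are equivalent:*

(a) *$\mathscr M$ has the column $\mathscr W$-property.*

(b) *Problem* (2) *has a unique solution for each $q=-F(t)$, $t\in T_1$.*

(c) *Problem* (2) *has a unique solution for each $q=-F(t)$, $t\in T_2$.*

*Proof.* That (a) implies (b) and (c) is contained in [19, Theorem 2].

(b) $\Rightarrow$ (a): Suppose $C_\sigma v=0$ with $v\ne0$. Some $t\in T_1$ lies in the interior of $Q_\sigma$ or in one of its $(n-1)$-dimensional faces. For small $\lambda\ne0$ of a suitable sign we have $t+\lambda v\in Q_\sigma$, and then $F(t+\lambda v)=F(t)$. This contradicts (b). So every $C_\sigma$ is nonsingular and $F$ is proper.

By Fact 2, the index of $F$ at every point of $T_1$ equals $\delta:=\deg F$. The interior point shows that $\delta=\pm1$, and that the determinant on its cell has sign $\delta$.

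Consider the point belonging to a pair $\sigma,\sigma'$. Its local map sends two complementary half-spaces linearly onto half-spaces with a common boundary. The images coincide if $\det C_\sigma$ and $\det C_{\sigma'}$ have opposite signs, and are complementary otherwise. In either case the index is
$$\tfrac12(\operatorname{sgn}\det C_\sigma+\operatorname{sgn}\det C_{\sigma'}).$$
Both signs therefore equal $\delta$, and (a) follows.

(c) $\Rightarrow$ (a): Again suppose $C_\sigma v=0$ with $v\neq0$. Take a vertex $p$ of $Q_\sigma$, and let $\eta_j=\pm1$ be the direction from $p_j$ into $J_{\sigma_jj}$. After replacing $v$ by $-v$ if necessary, we have $\eta_jv_j\ge0$ on a set $Z$ of $n-m$ indices. There is $t\in T_2$ with $t_j=p_j$ for $j\in Z$ and $t_j\in\operatorname{int}J_{\sigma_jj}$ for $j\notin Z$. Then $t+\lambda v\in Q_\sigma$ for small $\lambda>0$, contrary to (c). So every $C_\sigma$ is nonsingular. As before, $\delta=\deg F=\pm1$, and the local map of every face of dimension $m$ or $m-1$ has degree $\delta$.

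If (a) fails, there are adjacent $\sigma$ and $\sigma'=\sigma+e_i$ with $\det C_\sigma\det C_{\sigma'}<0$. Take a common vertex $p$ of their cells, and write the local map at $p$ as
$$h\mapsto\sum_{j=1}^n(h_j^+\beta_j-h_j^-\alpha_j),\qquad \alpha_j,\beta_j\in R^n.$$
The $i$th columns of $C_\sigma$ and $C_{\sigma'}$ are $\alpha_i$ and $\beta_i$. For $j\ne i$, their common $j$th column $\gamma_j$ is $\alpha_j$ or $\beta_j$.

Define $w$ by letting $w^Tz$ be the determinant of $C_\sigma$ with its $i$th column replaced by $z$. Then $w^T\gamma_j=0$ for $j\ne i$, and $(w^T\alpha_j)(w^T\beta_j)\le0$ for all $j$. So each function
$$\varphi_j(s)=s^+w^T\beta_j-s^-w^T\alpha_j\qquad(s\in R)$$
is everywhere nonnegative or everywhere nonpositive. After replacing $w$ by $-w$ if necessary, $\varphi_j\ge0$ on a set $Z$ of $n-m$ indices. Put
$$\Psi(h)=\sum_{j\in Z\cup\{i\}}(h_j^+\beta_j-h_j^-\alpha_j)+\sum_{j\notin Z\cup\{i\}}h_j\gamma_j .$$
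This is the local map of a face of dimension $m$ if $i\in Z$, and of dimension $m-1$ if $i\notin Z$. Hence $\deg\Psi=\delta$ and $\Psi$ is onto. If $\varphi_i\ge0$, then $w^T\Psi\ge0$ everywhere, which is impossible. Therefore $i\notin Z$ and $w^T\beta_i\le0\le w^T\alpha_i$.

Replace the $i$th term of $\Psi$ first by $h_i\alpha_i$ and then by $h_i\beta_i$. We obtain the local maps of two faces of dimension $m$. They have degree $\delta$ and agree on $h_i=0$. One of their splices is $\Psi$. The other, $\Psi'$, has $i$th term $h_i^+\alpha_i-h_i^-\beta_i$. By Lemma 2, $\deg\Psi'=\delta$, so $\Psi'$ is onto. But $w^T\Psi'\ge0$ everywhere. This contradiction proves (a). ∎

Statement (b) gives the upper bound in (4).

REMARK 4. Suppose that $\mathscr M$ has the column $\mathscr W_0$-property. Then only the nonsingularity of the $C_\sigma$ has to be established. When $K$ is even, the first paragraph of the proof of (b) $\Rightarrow$ (a) does this without the interior point. So within this class $\lceil K/2\rceil$ tests suffice for every $k$.

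The dimension $m$ in (c) was suggested by the Dehn–Sommerville relations for the multi-fans of Hattori and Masuda [6], although the proof does not use them. We shall see in Theorem 8 that it cannot be lowered.

## 4. TEST SETS FOR THE ROW $\mathscr W$-PROPERTY

A *box* is a nonempty product $S=S_1\times\dots\times S_n\subseteq\Sigma$. It defines a vertical test $\mathbf b^S$, with $(b^S_l)_j=0$ for $l\in S_j$ and $(b^S_l)_j=1$ otherwise. The point $x=0$ solves the corresponding problem. Near $0$ the map $G_{\mathbf b^S}$ equals the piecewise linear map $H_S$ given by
$$H_S(x)_j=\min_{l\in S_j}(M_lx)_j .$$

For $Y\subseteq\{1,\dots,n\}$ and $\tau\in\{0,\dots,k\}^Y$, let $S(Y,\tau)=\{\sigma\in\Sigma:\sigma_Y=\tau\}$. A family $\mathscr C$ of pairs $(Y,\tau)$ is a *cover* if, for each $\sigma\in\Sigma$ and each set $P$ of $m$ indices, some member satisfies $P\subseteq Y$ and $\sigma_Y=\tau$. The *boxes of* $\mathscr C$ are the following:

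(i) $\Sigma$ and $\{0\}^n$;

(ii) $S(Y,\tau)$ for each $(Y,\tau)\in\mathscr C$;

(iii) for each $(Y,\tau)\in\mathscr C$ and each $i\in Y$ with $\tau_i<k$, the two boxes obtained from $S(Y,\tau)$ by changing its $i$th factor to $\{\tau_i+1\}$ and to $\{\tau_i,\tau_i+1\}$.

THEOREM 5. *With $\mathscr M$ as in* (1) *and $\mathscr C$ a cover, these statements are equivalent:*

(a) *$\mathscr M$ has the row $\mathscr W$-property.*

(b) *For every box $S$ of $\mathscr C$, zero is the only solution of* (3) *with $\mathbf b=\mathbf b^S$.*

*Proof.* (a) $\Rightarrow$ (b) is contained in [19, Theorem 3].

(b) $\Rightarrow$ (a): The map $H_\Sigma$ vanishes only at $0$, so it is proper. Let $\delta$ be its degree. Every $G_{\mathbf b}$ differs from $H_\Sigma$ by a bounded map and also has degree $\delta$.

Let $S$ be a box of $\mathscr C$. By (b) and homogeneity, $H_S$ vanishes only at $0$. Its degree is the index of $G_{\mathbf b^S}$ at $0$, which is $\delta$ by Fact 2. For $S=\{0\}^n$ we have $H_S=M_0$, so $\delta=\pm1$. Hence all these maps $H_S$ are onto.

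Let $\sigma\in\Sigma$ and $0\ne v\in R^n$. Change the sign of $v$, if necessary, so that it has at most $m$ negative entries. Choose $(Y,\tau)\in\mathscr C$ with $\sigma_Y=\tau$ and with $v_j\ge0$ for $j\notin Y$. Put $S=S(Y,\tau)$ and solve $H_S(x)=v$. For every $\rho\in S$ we have $(R_\rho x)_j=v_j$ on $Y$ and $(R_\rho x)_j\ge v_j\ge0$ off $Y$. Therefore
$$v^TR_\rho x\ge v^Tv>0.\tag{7}$$
In particular $v^TR_\sigma\ne0$. Thus all row representatives are nonsingular.

If (a) fails, there are $\sigma$ and $\sigma'=\sigma+e_i$ with $\det R_\sigma\det R_{\sigma'}<0$. Then
$$v^T\big((1-\theta)R_\sigma+\theta R_{\sigma'}\big)=0$$
for some $\theta\in(0,1)$ and $v\ne0$. Normalize the sign of $v$ and choose $(Y,\tau)$ and $S$ as above. We reach a contradiction once we find a single $x$ satisfying (7) for both $\rho=\sigma$ and $\rho=\sigma'$. If $i\notin Y$, then $\sigma'\in S$ and the previous $x$ will do.

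Let $i\in Y$, so that $\tau_i=\sigma_i<k$. Let $S'$ and $S''$ be the two boxes in (iii), in the order listed. The maps $H_S$ and $H_{S'}$ differ only in their $i$th components, which are distinct linear functionals $f$ and $f'$. One of their splices along $f=f'$ is $H_{S''}$, with $i$th component $\min(f,f')$. The other, $H^*$, has $i$th component $\max(f,f')$. By Lemma 2, $\deg H^*=\delta$, so both splices are onto.

Solve $H_{S''}(x)=v$ if $v_i\ge0$, and $H^*(x)=v$ if $v_i<0$. In both cases $v_if(x)\ge v_i^2$ and $v_if'(x)\ge v_i^2$. The other components behave as before, so (7) holds for $\sigma$ and $\sigma'$. ∎

COROLLARY 6. *Put $V=\binom nm k^m$. Then*
$$N_v(n,k)\le\min\left\{(m+1)\binom nm(k+1)^m,\ \ 3n^3V\ln n\right\}.$$

*Proof.* The family of all $(Y,\tau)$ with $|Y|=m$ is a cover. Its boxes with $i$th factor $\{\tau_i+1\}$ already occur in (ii). So the number of its boxes is at most
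$$2+\binom nm\left[(k+1)^m+mk(k+1)^{m-1}\right]\le(m+1)\binom nm(k+1)^m.$$
If $k\ge m$, this is at most $3(m+1)V\le3n^3V\ln n$.

Now let $k<m$, so that $n\ge4$. We use the usual random covering argument. Put $y=m+\lfloor m/k\rfloor\le n$. In the expansion $(k+1)^y=\sum_r\binom yrk^r$, the ratio of term $r$ to term $r-1$ is $k(y-r+1)/r$. This exceeds $1$ for $r\le m$ and is less than $1$ for $r>m$. The term $r=m$ is therefore the largest, and
$$\binom ymk^m\ge\frac{(k+1)^y}{n+1}.$$
A uniformly random $(Y,\tau)$ with $|Y|=y$ serves a given $(\sigma,P)$ with probability
$$\binom ym\binom nm^{-1}(k+1)^{-y}\ge\frac1{(n+1)V}.$$
There are fewer than $(2k+2)^n\le n^n$ pairs $(\sigma,P)$. By the union bound, $L=\lceil n(n+1)V\ln n\rceil$ independent choices form a cover with positive probability. Such a cover has at most $(2n+1)L+2$ boxes, and this is at most $3n^3V\ln n$ for $n\ge4$. ∎

## 5. LOWER BOUNDS

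Both lower bounds use matrices with exactly one singular representative. These are analogues of the $\mathbf P_1$-matrices of Cottle and Stone [3].

Let $\sigma\in\Sigma$ and $\varepsilon\in\{\pm1\}^n$. Choose numbers $a_{lj}$ with $a_{lj}=0$ for $l=\sigma_j$ and $a_{lj}>0$ otherwise. Put
$$E=I-\frac1n\varepsilon\varepsilon^T,\qquad M_l=E+\operatorname{diag}(a_{l1},\dots,a_{ln})\quad(0\le l\le k).\tag{8}$$
The matrix $E$ is positive semidefinite, and its kernel is spanned by $\varepsilon$. We have $C_\sigma=R_\sigma=E$, while $C_\rho=R_\rho$ is positive definite for $\rho\ne\sigma$. So (8) has both $\mathscr W_0$-properties and neither $\mathscr W$-property.

LEMMA 7. *Let $g_1,\dots,g_n:R\to R$ be nondecreasing and piecewise affine, and let $\Phi(x)=Ex+(g_j(x_j))_{j=1}^n$.*

(i) *If $\Phi(x)=\Phi(x')$ and $x\ne x'$, then $x-x'$ is a nonzero multiple of $\varepsilon$, and each $g_j$ is constant between $x_j$ and $x_j'$.*

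(ii) *Suppose that for each of $v=\varepsilon$ and $v=-\varepsilon$, some $g_j(\lambda v_j)$ is unbounded as $\lambda\to+\infty$. Then $\Phi$ is onto.*

*Proof.* For (i), we have
$$0=(x-x')^TE(x-x')+\sum_j(x_j-x_j')\big(g_j(x_j)-g_j(x_j')\big).$$
Every term is nonnegative, so every term vanishes.

For (ii), $\Phi$ differs by a bounded map from $\Phi_\infty(x)=\lim_{\lambda\to+\infty}\Phi(\lambda x)/\lambda$. The hypothesis gives $x^T\Phi_\infty(x)>0$ for all $x\ne0$. The linear homotopy from $\Phi_\infty$ to the identity thus vanishes only at $0$, and $\deg\Phi=\deg\Phi_\infty=1$. ∎

### 5.1. The Horizontal Case

We call $Q_\sigma$ a *corner cell* if $\sigma\in\{0,k\}^n$.

THEOREM 8. *Let $\mathscr T$ be a finite family of horizontal tests. Assume that every $\mathscr M$ with the column $\mathscr W_0$-property that passes $\mathscr T$ has the column $\mathscr W$-property. Then:*

(a) $|\mathscr T|\ge K/2$.

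(b) *If the tests are those of a set $T$ of points, with common $d_1,\dots,d_{k-1}$, then each of the $2^n$ corner cells contains a point of $T$ whose face has dimension at least $m$.*

*If the assumption is made only for $M_0=I$, then $|\mathscr T|\ge(K-1)/2$.*

*Proof.* For a given test put $p=\sum_lu_l$, $d_0=0$, and
$$\Lambda_j=\{r\in\{0,\dots,k\}:\ (u_l)_j=(d_l)_j\text{ for }l<r,\ \ (u_l)_j=0\text{ for }l>r\}.$$
Suppose that $r<r'$ both belong to $\Lambda_j$. Since $d_1,\dots,d_{k-1}>0$, we must have $r'=r+1$. Moreover, $p_j$ is then the common endpoint of $J_{rj}$ and $J_{r+1,j}$. In particular $|\Lambda_j|\le2$.

Put $\Lambda=\prod_j\Lambda_j$ and $Z=\{j:|\Lambda_j|=2\}$. For $\sigma\in\Lambda$ and $j\in Z$, let $\eta_j=\pm1$ be the direction from $p_j$ into $J_{\sigma_jj}$. We say that the test *sees* $(\sigma,\varepsilon)$ if $\sigma\in\Lambda$ and $\varepsilon_Z=\pm\eta_Z$. The last condition is void when $Z=\emptyset$.

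Call $(\sigma,\varepsilon)$ *exceptional* if $\sigma\in\{0,k\}^n$ and one of $\pm\varepsilon$ has entries $-1$ where $\sigma_j=0$ and $+1$ where $\sigma_j=k$. We claim that every nonexceptional pair is seen by some test in $\mathscr T$.

Fix such a pair. For each test and each $l\ne\sigma_j$, the function $\xi_l(t)_j$ has a constant value $c_{lj}$ on $Q_\sigma$. This value is $(d_l)_j$ if $l<\sigma_j$ and $0$ if $l>\sigma_j$. Define a vector $\omega(a)$, linear in the parameters of (8), by
$$\omega(a)_j=\sum_{l\ne\sigma_j}a_{lj}\big((u_l)_j-c_{lj}\big).$$
If $\sigma\in\Lambda$, then $\omega(a)=0$. If $\sigma\notin\Lambda$, then $\varepsilon^T\omega(a)$ is a nonzero linear form in $a$. As $\mathscr T$ is finite, we can choose the positive parameters so that none of these nonzero forms vanishes.

By assumption, the resulting $\mathscr M$ fails some test. For this test, $F$ has the form in Lemma 7, where $g_j$ has slope $a_{lj}$ on $J_{lj}$. Because the pair is nonexceptional, Lemma 7(ii) shows that $F$ is onto. So $F(t)=\sum_lM_lu_l$ has two distinct solutions. By Lemma 7(i) they differ in every coordinate, and both lie in $Q_\sigma$. There the equation reads
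$$E(t-p)=\omega(a).$$
Hence $\varepsilon^T\omega(a)=0$, which forces $\sigma\in\Lambda$ and $\omega(a)=0$. One of the two solutions is then $p+\lambda\varepsilon$ with $\lambda\ne0$. Since it lies in $Q_\sigma$, we get $\lambda\varepsilon_j\eta_j>0$ for $j\in Z$. This proves the claim.

For (a), give each $\sigma$ weight one, and divide it equally among the nonexceptional pairs $(\sigma,\varepsilon)$. Such pairs exist because $n\ge2$. A test with $Z=\emptyset$ sees weight at most $1$.

Consider a test with $z=|Z|\ge1$. Then $|\Lambda|\le2^z$, and for each $\sigma\in\Lambda$ the test sees the fraction $2^{1-z}$ of all sign vectors. If $Q_\sigma$ is a corner cell, both exceptional sign vectors are among those seen, so deleting them does not raise this fraction. The test therefore sees weight at most $2^z2^{1-z}=2$. The total weight is $K$, and (a) follows.

For (b), the test of a point $t$ has $p=t$ and $\Lambda_j=\{r:t_j\in J_{rj}\}$. The face of $t$ has dimension $n-|Z|$. Given a corner cell $Q_\sigma$, let $\varepsilon$ differ from an exceptional sign vector in exactly $m$ places. The pair $(\sigma,\varepsilon)$ is nonexceptional, and a test that sees it has $t\in Q_\sigma$ and $|Z|\le n-m$.

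Finally, if $\sigma\ne0$, the matrix $M_0$ in (8) is invertible. Multiplying all $M_l$ on the left by $M_0^{-1}$ changes neither the column properties nor the outcome of any test. So under the weaker assumption the claim still holds for all $\sigma\ne0$, and these have total weight $K-1$. ∎

This completes the proof of (4), and shows that the number in Remark 4 is exact.

### 5.2. The Vertical Case

THEOREM 9. *Let $\mathscr T$ be a finite family of vertical tests. Assume that every $\mathscr M$ with the row $\mathscr W_0$-property that passes $\mathscr T$ has the row $\mathscr W$-property. Then $|\mathscr T|\ge\frac12\binom nmk^m$.*

*Proof.* For a test $\mathbf b$, put $S_j=\{l:(b_l)_j=0\}$ and $Y=\{j:|S_j|\le1\}$. Let $\sigma\in\Sigma$, and let $P$ be a set of $m$ indices. We claim that some test satisfies
$$\sigma\in\prod_jS_j,\qquad\text{and $Y$ contains $P$ or the complement of $P$.}\tag{9}$$

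Let $\varepsilon$ be $-1$ on $P$ and $+1$ elsewhere. Take (8) with $a_{lj}=1$ for $l\ne\sigma_j$. For a positive diagonal matrix $D$ and a test $\mathbf b$, put
$$c_j=(Db_{\sigma_j})_j,\qquad \mu_j=\min_{l\ne\sigma_j}(Db_l)_j .$$
Choose $D$ so that $\varepsilon^Tc\ne0$ for every test with $\sigma\notin\prod_jS_j$. This only requires avoiding finitely many hyperplanes.

The matrices $D^{-1}M_l$ have the row $\mathscr W_0$-property but not the row $\mathscr W$-property, so they fail some test. After multiplication by $D$, that problem becomes
$$Ex+(g_j(x_j))_{j=1}^n=0,\qquad g_j(s)=\min(c_j,\ s+\mu_j).$$
Both $\varepsilon$ and $-\varepsilon$ have a negative entry, so Lemma 7(ii) gives a solution. There must then be two solutions.

By Lemma 7(i), both satisfy $g_j(x_j)=c_j$ for all $j$, that is,
$$Ex=-c,\qquad x+\mu\ge c .$$
Thus $\varepsilon^Tc=0$, so $\sigma\in\prod_jS_j$ and $c=0$. One of the solutions is $\lambda\varepsilon$ with $\lambda\ne0$. For $j\notin Y$ we have $\mu_j\le0$, and hence $\lambda\varepsilon_j\ge0$. So $\varepsilon$ is constant off $Y$, which proves (9).

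A test with $|Y|=y$ satisfies (9) for at most
$$(k+1)^{n-y}\left[\binom ym+\binom y{n-m}\right]\le2(k+1)^{n-y}\binom ym\le\frac{2K}{k^m}$$
pairs $(\sigma,P)$. The first inequality uses $y\le n\le2m+1$, and the second uses $\binom ymk^m\le(k+1)^y$. There are $K\binom nm$ pairs in all, and the bound follows. ∎

Together with Corollary 6, this proves (5).

## 6. THE STANDARD LCP

For $k=1$ and $\mathscr M=(I,M)$, problem (2) is LCP$(M,q)$, and $-F(t)=t^--Mt^+$.

COROLLARY 10. *For $M\in R^{n\times n}$ with $n\ge2$, these statements are equivalent:*

(a) *$M$ is a $\mathbf P$-matrix.*

(b) LCP$(M,q)$ *has a unique solution for $q=e$ and for $q=t^--Mt^+$ with $t\in\{0\}\times\{\pm1\}^{n-1}$.*

(c) LCP$(M,q)$ *has a unique solution for $q=e$ and for*
$$q=\sum_{j\in A}I_{\cdot j}-\sum_{j\in B}M_{\cdot j}$$
*whenever $A,B\subseteq\{1,\dots,n\}$ are disjoint and $|A|+|B|\in\{m-1,m\}$.*

*No list of fewer than $2^{n-1}$ vectors $q=u+Mv$, with $u$ and $v$ independent of $M$, characterizes the $\mathbf P$-property by unique solvability, even among matrices with nonnegative principal minors.*

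*Proof.* Apply Theorem 3 with points in $\{0,\pm1\}^n$, taking $-e$ as the interior point and pairing the cells along the first coordinate. The last assertion follows from the final statement of Theorem 8, since $\lceil(2^n-1)/2\rceil=2^{n-1}$. ∎

For $n=2,3$, the list in (c) consists of $0$, $e$, and the columns of $I$ and $-M$. From $n=4$ on it involves sums of columns, in agreement with the threshold found by Mohan and Sridhar [14]. The construction (8) shows directly why single columns are no longer enough.

EXAMPLE 11. Let $\varepsilon=(1,1,-1,-1)^T$ and $M=I-\frac14\varepsilon\varepsilon^T$. This matrix is singular. By Lemma 7, LCP$(M,q)$ is always solvable. If it has two solutions, they differ by a multiple of $\varepsilon$, and their midpoint $z$ satisfies $z>0$ and $q=-Mz$.

The vectors $\pm I_{\cdot j}$ are not in the range of $M$. For $q=\pm M_{\cdot j}$ we would need $\mp e_j+\lambda\varepsilon>0$, and for $q=e$ we would need $-e+\lambda\varepsilon>0$. Both are impossible. So all of these problems have unique solutions. On the other hand, the vector
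$$q=-M_{\cdot1}-M_{\cdot2}=-M_{\cdot3}-M_{\cdot4}$$
occurs in (c), and it has the two solutions $e_1+e_2$ and $e_3+e_4$.

REMARK 12. The bounds in this paper count problems, and say nothing about the cost of deciding uniqueness for any one of them. The lower bounds are unconditional and do not rely on the co-NP-completeness of recognizing $\mathbf P$-matrices [4].
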